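# Controllability of complex networks: sharp trade-offs between input nodes and control energy at bounded degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural controllability determines how many input nodes a network needs, but a minimum input set may require enormous control energy. We determine how far the worst-case energy can be reduced, for a fixed control time, by adding a fraction $\varepsilon$ of the nodes as inputs. We first consider large directed networks that have bounded degree and are locally tree-like, with arbitrary bounded link weights whose geometric mean is bounded away from zero. We prove that the logarithm of the energy can be brought down to $(2+o(1))\,\varepsilon^{-1}\ln\varepsilon^{-1}$, where the network size grows first and $\varepsilon$ then tends to zero. This is the cost of a directed chain. It is the exact optimum whenever a maximum matching covers all but a vanishing fraction of the nodes, so in this case the leading term depends on neither the wiring nor the weights. Short cycles change the law. For arbitrary bounded-degree networks with independent bounded weights of bounded density, a logarithmic energy of order $\varepsilon^{-2}$ is attainable with high probability, and we construct networks for which no placement does better.

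## 1 Introduction

Two numbers describe how hard it is to control a network: the number of nodes that receive a signal, and the energy of those signals. For linear dynamics the first is well understood. It depends only on the wiring and is governed by a maximum matching [1–3]. The second depends on all link weights through a badly conditioned Gramian matrix, and for a minimum input set it can be exponentially large in the network size [4–6]. Additional inputs lower the energy, and the practical question is how fast.

The directed chain is the standard model for this question. Its energy grows rapidly with its length, which led to the proposal that a network behaves like its longest control chain (LCC), the largest distance from the inputs to a node [7,8]. Alizadeh, Pósfai and Ghasemi [9] accordingly studied the smallest input sets that ensure controllability and keep the LCC short. A long control chain, however, only bounds the energy from below. Once a network is cut into short chains, the remaining links still couple the chains, and this coupling can create directions that are far more expensive than any single chain.

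Here we show that in locally tree-like networks the effect of this coupling can be removed with a negligible number of further inputs. Consider a large directed network with $N$ nodes and bounded degree, in which few nodes are close to a short cycle. Its weights may be arbitrary, provided that they are bounded and their geometric mean is bounded away from zero. Let $N_{\rm M}$ be the number of nodes left unmatched by a maximum matching, and let $E^*(M)$ be the smallest worst-case energy attainable with $M$ input nodes in a fixed time. We prove that

$$\ln E^*(N_{\rm M}+\varepsilon N)\le (2+o(1))\,\frac1\varepsilon\ln\frac1\varepsilon \tag{1}$$

as $N\to\infty$ and then $\varepsilon\to0$. Equality holds if $N_{\rm M}=o(N)$, for example in random regular networks.

The assumption on cycles cannot be dropped. For general bounded-degree networks with independent bounded weights of bounded density, we show that the worst case of $\ln E^*$, with $\varepsilon N$ inputs above the structural minimum, is of order $\varepsilon^{-2}$. The chain is therefore the hardest tree-like network to leading order, but it is far from the hardest network.

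Section 2 fixes the model and reviews earlier work. Section 3 gives the basic bounds and states the main placement theorem, which is proved in Sec. 4. Section 5 derives the two trade-off laws, and Sec. 6 discusses their limitations. Three auxiliary lemmas are proved in the Supplementary Information.

## 2 Problem setup and background

Let $\mathcal G(\mathcal V,\mathcal E)$ be a directed network with $N$ nodes. A link $u\to v$ has a real weight $a_{vu}$, and $A$ is the weighted adjacency matrix. Each node of an input set $\mathcal S\subseteq\mathcal V$ receives its own signal, so that

$$\dot x(t)=Ax(t)+Bu(t),$$

where the columns of $B$ are the coordinate vectors $e_v$, $v\in\mathcal S$. We write $P_{\mathcal S}=BB^T$.

The energy of a signal is $\int_0^1\|u(t)\|^2dt$. The energy needed to steer the origin to the most expensive unit target is

$$E(\mathcal S)=\frac1{\lambda_{\min}\left(\int_0^1e^{At}P_{\mathcal S}\,e^{A^Tt}\,dt\right)},\qquad\text{and we set}\qquad E^*(M)=\min_{|\mathcal S|\le M}E(\mathcal S).$$

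Any other fixed control time reduces to this one by rescaling $A$. A uniform damping $A\mapsto A-\kappa I$ changes $\ln E$ by at most $2|\kappa|$.

We use three structural notions.

- **Structural controllability.** By Lin's theorem [1,2], $\mathcal S$ controls the network for some choice of weights if and only if every node is accessible from $\mathcal S$, and $\mathcal V$ can be partitioned into directed cycles and directed paths starting in $\mathcal S$. As in Ref. [9], $N_{\rm i}(\infty)$ denotes the size of a smallest such set. It is at least $N_{\rm M}$.
- **Longest control chain.** Its length is $l_{\rm LCC}=\max_w\min_{v\in\mathcal S}d(v,w)$, where $d$ is the directed distance. The size of a smallest structurally controlling set with $l_{\rm LCC}\le\ell$ is $N_{\rm i}(\ell)$.
- **Controllability index.** The structural index $\mu(\mathcal S)$ is the smallest $k$ such that $[B,AB,\dots,A^{k-1}B]$ has rank $N$ for some choice of link weights, zero weights being allowed. It satisfies $\mu(\mathcal S)\ge\max\{l_{\rm LCC}+1,\,N/|\mathcal S|\}$. If $\mathcal V$ is partitioned into directed paths that start in $\mathcal S$ and have at most $L$ nodes each, then $\mu(\mathcal S)\le L$. To see this, give weight one to the links of the paths and weight zero to the others.

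Throughout, all in- and out-degrees are at most $\Delta$, and all weights satisfy $|a_{vu}|\le b$, where $\Delta,b\ge1$. The letter $C$ denotes a constant that depends only on $\Delta$ and $b$ and may change between occurrences. We call the weights **nondegenerate** if the geometric mean of their absolute values is at least $1/b$. This includes unweighted networks. We call them **random** if they are independent and have densities bounded by $b$.

A node is **$g$-tree-like** if the subnetwork induced by the nodes within distance $g$ of it is a tree. Directions are ignored here, and self-loops and reciprocal pairs of links count as cycles. A network is **$g$-tree-like** if $N\ge g$ and all but at most $N/g$ of its nodes are $g$-tree-like. For every fixed $g$, a directed configuration model with bounded degrees has this property with probability tending to one.

Much of what is known about $E^*$ concerns lower bounds. Pasqualetti, Zampieri and Bullo [5] and Olshevsky [10] derived such bounds from the spectrum of $A$. Reference [5] also gives upper bounds in terms of a partition into clusters and the gains between them. Yan et al. [6] reported that the energy of undirected networks grows exponentially in $N/M$ for long control times. Spectral sparsification gives good actuator schedules when the input set may change over time [11], whereas our input set is fixed. Input selection under a bound on $\mu$ was studied in Refs. [12,13], but a rank condition does not bound the energy. Reference [14] is a recent survey.

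## 3 Energy-constrained input problem

We first replace the Gramian by a finite sum. Put $\alpha=b\Delta$ and $H=A/(2\alpha)$, so that $\|A\|\le\alpha$ and $\|H\|\le1/2$. Define

$$W_k(\mathcal S)=\sum_{j=0}^{k-1}H^jP_{\mathcal S}(H^T)^j .$$

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The matrix $W_k(\mathcal S)$ increases with both $k$ and $\mathcal S$, and $0\preceq W_k(\mathcal S)\preceq\frac43I$.

**Lemma 1.** *Let $k\ge1$.*

*(a) If $W_k(\mathcal S)\succeq\gamma I$ with $\gamma>0$, then $E(\mathcal S)\le(Ck)^{2k}/\gamma$.*

*(b) If $\mu(\mathcal S)>k$, then $E(\mathcal S)\ge(k/C)^{2k}$.*

The proof is in Sec. S1. By part (b), an input set of index $L$ has $\ln E\ge2L\ln L-CL$. To match this, we need $\gamma$ in part (a) to be at least $e^{-o(L\ln L)}$, however large the network is. The structure does not directly bound the smallest eigenvalue, but it does bound determinants.

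**Lemma 2.** *Suppose that $\mu(\mathcal S)\le L$.*

*(a) For each $\eta\in(0,1]$ there is $g=g(\Delta,b,L,\eta)$ such that, in a $g$-tree-like network with nondegenerate weights,*

$$\ln\det\big(W_L(\mathcal S)+\eta I\big)\ge-CNL,\qquad \ln\det\big(HH^T+P_{\mathcal S}+\eta I\big)\ge-CN .$$

*(b) In any network with random weights, if $\mathcal S$ is chosen independently of the weights, then $\ln\det W_L(\mathcal S)\ge-CNL$ with probability at least $1-e^{-N}$.*

The proof is in Sec. S2. The constants in part (a) do not depend on $\eta$.

A determinant of $e^{-CNL}$ still allows $N/L$ eigenvalues as small as $e^{-CL^2}$. Section 5.2 shows that eigenvalues of this size do occur in networks with short cycles. Our main theorem says that in tree-like networks $o(N/L)$ further inputs bring the energy down to that of a chain with $L$ nodes.

**Theorem 1.** *For every integer $L\ge3$ there is $g=g(\Delta,b,L)$ with the following property. In a $g$-tree-like network with nondegenerate weights, every input set $\mathcal S$ with $\mu(\mathcal S)\le L$ is contained in a set $\mathcal S'$ such that*

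$$|\mathcal S'|\le|\mathcal S|+\frac{CN}{L(\ln L)^{1/6}},\qquad \ln E(\mathcal S')\le2L\ln L+CL(\ln L)^{5/6}.$$

## 4 Input placement algorithm

We construct $\mathcal S'$ in three steps. The first selects provisional inputs that make every single node cheap to reach. There are too many of them, so the second step keeps a small subset that can imitate the others. The third step covers the few directions that are still expensive. We develop the tools for these steps and then combine them.

### 4.1 Covering a few weak directions

We use the dual-set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [15], which builds on Ref. [16]. Taking the coordinate basis as the second set, it states the following. Suppose that $w_1,\dots,w_N\in\mathbb R^d$ satisfy $\sum_vw_vw_v^T=I$, and that $r$ is an integer with $d<r\le N$. Then there are numbers $0\le s_v\le(1+\sqrt{N/r})^2$, at most $r$ of them nonzero, such that $\sum_vs_vw_vw_v^T\succeq(1-\sqrt{d/r})^2I$.

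**Lemma 3.** *Let $\beta,\gamma\in(0,1]$. If an $N\times N$ matrix $X\succeq0$ has at most $\beta N$ eigenvalues below $\gamma$, then some set $\mathcal R$ of at most $4\beta N$ nodes satisfies $X+P_{\mathcal R}\succeq(\beta\gamma/34)I$.*

*Proof.* Let $d=\lfloor\beta N\rfloor$. If $d=0$ take $\mathcal R=\emptyset$, and if $4d>N$ take $\mathcal R=\mathcal V$.

Otherwise, let $F$ be the span of $d$ orthonormal eigenvectors belonging to the $d$ smallest eigenvalues. Apply the sparsification lemma with $r=4d$ to the rows of the matrix formed by these eigenvectors, and let $\mathcal R$ be the support of $s$. Since $s_v\le N/d$, we obtain

$$\|P_{\mathcal R}y\|^2\ge\frac d{4N}\|y\|^2\qquad\text{for all }y\in F.$$

Now write an arbitrary vector as $y=y_1+y_2$ with $y_1\in F$ and $y_2\perp F$, and put $q=y^T(X+P_{\mathcal R})y$. Then $\|y_2\|^2\le q/\gamma$ and $\|P_{\mathcal R}y_1\|\le\|P_{\mathcal R}y\|+\|y_2\|\le2\sqrt{q/\gamma}$. Hence $\|y\|^2\le17Nq/(d\gamma)$. The claim follows because $d\ge\beta N/2$. ∎

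### 4.2 Few inputs are indispensable

Fix $\mathcal S$ with $\mu(\mathcal S)\le L$, an integer $1\le T\le L$, and numbers $D\ge1$ and $\eta\in(0,1]$. For a set $\mathcal R$ of additional inputs, put

$$X(\mathcal R)=W_{L+T}(\mathcal S)+W_T(\mathcal R).$$

We call a node $v$ **cheap** for $\mathcal R$ if $e_v^T(X(\mathcal R)+2\eta I)^{-1}e_v\le e^D$, or equivalently if

$$e_ve_v^T\preceq e^D\big(X(\mathcal R)+2\eta I\big). \tag{2}$$

Otherwise $v$ is **expensive**. Members of $\mathcal R$ are cheap for $\mathcal R$, and a cheap node stays cheap when $\mathcal R$ grows. A node $v\in\mathcal R$ is **indispensable** if it is expensive for $\mathcal R\setminus\{v\}$.

The next lemma is the core of the argument. Its bound does not depend on the size of $\mathcal R$.

**Lemma 4.** *There is $g=g(\Delta,b,L,D,\eta)$ such that, in a $g$-tree-like network with nondegenerate weights, every set $\mathcal R$ has at most $CNL/(TD)$ indispensable nodes.*

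*Proof.* We first bound the volume that the inputs in $\mathcal R$ contribute in one step. For $0\le k\le T$ let

$$Z_k(\mathcal R)=W_{L+k}(\mathcal S)+W_k(\mathcal R)+\eta W_{k+1}(\mathcal V),$$

with $W_0=0$. We abbreviate $Z_k=Z_k(\mathcal R)$ and $Q=P_{\mathcal S}+\eta I$. Then $\eta I\preceq Z_k\preceq4I$ and

$$Z_{k+1}=HZ_kH^T+Q+P_{\mathcal R}.$$

By Lemma 2(a), $\ln\det Z_T-\ln\det Z_0\le CNL$. Hence there is $k<T$ with

$$\ln\det Z_{k+1}-\ln\det Z_k\le CNL/T. \tag{3}$$

If a matrix $J$ has full row rank and $0\prec Y\preceq I$, then $\det(JYJ^T)\ge\det(JJ^T)\det Y$. Indeed, we can write $J=(JJ^T)^{1/2}U$, where $U$ has orthonormal rows, and eigenvalue interlacing gives $\det(UYU^T)\ge\det Y$. We apply this with $J=[H,\;Q^{1/2}]$ and $Y=(Z_k/4)\oplus I$. Together with the second bound of Lemma 2(a), it gives

$$\det(HZ_kH^T+Q)\ge4^{-N}\det(HH^T+Q)\det Z_k\ge e^{-CN}\det Z_k .$$

Write $Z=Z_{k+1}$. By Eq. (3) and $T\le L$,

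$$\ln\det Z-\ln\det(Z-P_{\mathcal R})\le CNL/T .$$

Now pass from $Z-P_{\mathcal R}$ to $Z$ by adding the terms $e_ve_v^T$ one at a time. Adding $e_ve_v^T$ to a positive definite matrix $Y$ increases its log-determinant by $\ln(1+e_v^TY^{-1}e_v)$, and at that moment $Y\preceq Z-e_ve_v^T$. Therefore

$$\sum_{v\in\mathcal R}\ln\Big(1+e_v^T(Z-e_ve_v^T)^{-1}e_v\Big)\le CNL/T. \tag{4}$$

The matrix $Z-e_ve_v^T$ still contains the earlier signals of the input $v$ itself:

$$Z-e_ve_v^T=Z'+\sum_{j=1}^k(H^je_v)(H^je_v)^T,\qquad Z'=Z_{k+1}(\mathcal R\setminus\{v\}).$$

We show that these signals do not help to reach $e_v$ if $v$ is tree-like. Choose a polynomial $q$ with $|q(x)-1/x|\le1/2$ on $[\eta,4]$, take $g\ge4L(\deg q+1)$, and let $v$ be $g$-tree-like. On the tree around $v$, define a height that is zero at $v$ and increases by one along each link.

Multiplication by $H$ raises the height by one, and multiplication by $H^T$ lowers it by one. The matrix $Z'$ is a sum of terms $H^jP(H^T)^j$ with $P$ diagonal and $j\le2L$. Thus, for $m\le\deg q$, the vector $(Z')^me_v$ is supported inside the tree at height zero. It is orthogonal to $H^je_v$ for $1\le j\le k$, because that vector is supported at height $j$. By induction on $m$,

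$$(Z-e_ve_v^T)^me_v=(Z')^me_v\qquad(m\le\deg q).$$

Both matrices have their spectrum in $[\eta,4]$, so the $(v,v)$ entries of their inverses differ by at most one. Since $Z'\preceq X(\mathcal R\setminus\{v\})+2\eta I$, we obtain

$$1+e_v^T(Z-e_ve_v^T)^{-1}e_v\;\ge\; e_v^T\big(X(\mathcal R\setminus\{v\})+2\eta I\big)^{-1}e_v .$$

Each indispensable tree-like node therefore contributes more than $D$ to the sum in Eq. (4), all of whose terms are nonnegative. At most $N/g$ nodes are not tree-like, and taking $g\ge D$ completes the proof. ∎

### 4.3 Random selection of inputs

If few members of any set are indispensable, then a random set leaves few nodes expensive. This is the sampling argument of Clarkson [17], in the form given by Gärtner and Welzl [18].

**Lemma 5.** *Suppose that every set has at most $m_0$ indispensable nodes. For every $\mathcal U\subseteq\mathcal V$ and every integer $m\ge1$, there is $\mathcal R\subseteq\mathcal U$ with $|\mathcal R|\le m$ for which at most $m_0|\mathcal U|/m$ nodes of $\mathcal U$ are expensive.*

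*Proof.* If $|\mathcal U|\le m$, take $\mathcal R=\mathcal U$. Otherwise, draw a uniform $m$-element subset $\mathcal R$ of $\mathcal U$ and a uniform node $v\in\mathcal U\setminus\mathcal R$. Given the set $\mathcal R\cup\{v\}$, the node $v$ is a uniform member of it. It is thus expensive for $\mathcal R$ with probability at most $m_0/(m+1)$. The expected number of expensive nodes in $\mathcal U$ is then at most $m_0|\mathcal U|/m$. ∎

### 4.4 Performance of the algorithm

*Proof of Theorem 1.* Put $\Lambda=\ln L$ and

$$T=\lceil L\Lambda^{-1/6}\rceil,\quad D=L\Lambda^{5/6},\quad\beta=\frac1{L\Lambda^{2/3}},\quad\eta_1=\frac{\beta e^{-D}}3,\quad\eta_2=\frac{\beta\eta_1e^{-D}}{6T}.$$

Choose $g\ge1/\beta$ large enough for Lemma 4 to apply with both $\eta=\eta_1$ and $\eta=\eta_2$. Then $\beta N\ge1$. Since $L/(TD)\le\beta$, Lemma 5 holds for both values of $\eta$ with $m_0=C\beta N$.

**Step 1: provisional inputs.** Use $\eta=\eta_1$. Starting from $\mathcal U=\mathcal V$, apply Lemma 5 with $m=\lceil2m_0\rceil$, keep the selected nodes, and replace $\mathcal U$ by its expensive nodes. Each round at least halves $|\mathcal U|$. After $\lceil\log_2(1/\beta)\rceil$ rounds at most $\beta N$ nodes remain, and we select these as well. This gives a set $\mathcal R_1$ with $|\mathcal R_1|\le C\beta N\Lambda$ for which every node is cheap.

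Let $X_1=X(\mathcal R_1)$. Then $\operatorname{tr}(X_1+2\eta_1I)^{-1}\le Ne^D$. Each eigenvalue of $X_1$ below $\eta_1$ contributes at least $1/(3\eta_1)$ to this trace, so there are at most $\beta N$ such eigenvalues.

**Step 2: thinning.** Now use $\eta=\eta_2$. Apply Lemma 5 once, with $\mathcal U=\mathcal R_1$ and $m=\lceil\beta N\sqrt\Lambda\,\rceil$. Let $\mathcal R_2$ consist of the selected nodes and the nodes of $\mathcal R_1$ that remain expensive. Then

$$|\mathcal R_2|\le m+\frac{m_0|\mathcal R_1|}m\le C\beta N\sqrt\Lambda=\frac{CN}{L\Lambda^{1/6}},$$

and every node of $\mathcal R_1$ is cheap for $\mathcal R_2$. We discard the other provisional inputs.

To see that little is lost, put

$$X_2=W_{L+2T}(\mathcal S)+W_{2T}(\mathcal R_2),\qquad Y=X_2+2\eta_2I .$$

For $j<T$ we have $H^j\big(X(\mathcal R_2)+2\eta_2I\big)(H^T)^j\preceq Y$. Equation (2) therefore gives $(H^je_v)^TY^{-1}(H^je_v)\le e^D$ for all $v\in\mathcal R_1$ and $j<T$. Since also $W_{L+T}(\mathcal S)\preceq Y$,

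$$\operatorname{tr}(X_1Y^{-1})\le N+|\mathcal R_1|Te^D\le2NTe^D. \tag{5}$$

Let $\Pi_1$ be the spectral projection of $X_1$ onto the eigenvalues that are at least $\eta_1$. Let $\Pi_2$ be that of $X_2$ onto the eigenvalues below $\eta_2$, and let $d$ be its rank. We have $X_1\succeq\eta_1\Pi_1$ and $Y^{-1}\succeq\Pi_2/(3\eta_2)$. By Step 1, $I-\Pi_1$ has rank at most $\beta N$, so

$$\operatorname{tr}(X_1Y^{-1})\ge\frac{\eta_1}{3\eta_2}\operatorname{tr}(\Pi_1\Pi_2)\ge\frac{\eta_1}{3\eta_2}(d-\beta N).$$

Comparing this with Eq. (5) gives $d\le2\beta N$.

**Step 3: the remaining directions.** Lemma 3 provides a set $\mathcal R_3$ of at most $8\beta N$ nodes with $X_2+P_{\mathcal R_3}\succeq(\beta\eta_2/17)I$. The set $\mathcal S'=\mathcal S\cup\mathcal R_2\cup\mathcal R_3$ has the required size, and

$$W_{L+2T}(\mathcal S')\succeq\tfrac13(X_2+P_{\mathcal R_3})\succeq e^{-2D-C\Lambda}I .$$

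Lemma 1(a) with $k=L+2T$ now gives

$$\ln E(\mathcal S')\le2(L+2T)\ln(CL)+2D+C\Lambda\le2L\Lambda+CL\Lambda^{5/6}.\qquad∎$$

## 5 Results

### 5.1 Tree-like networks

Applying Theorem 1 to the chains of a maximum matching yields a precise form of Eq. (1).

**Theorem 2.** *For every $\varepsilon\in(0,1/3]$ there is $g=g(\Delta,b,\varepsilon)$ such that every $g$-tree-like network with nondegenerate weights satisfies*

$$\ln E^*(N_{\rm M}+\varepsilon N)\le\frac2\varepsilon\ln\frac1\varepsilon+\frac C\varepsilon\Big(\ln\frac1\varepsilon\Big)^{5/6}.$$

*If in addition $N_{\rm M}\le N/g$, then*

$$\frac2\varepsilon\ln\frac1\varepsilon-\frac C\varepsilon\;\le\;\ln E^*(\varepsilon N)\;\le\;\frac2\varepsilon\ln\frac1\varepsilon+\frac C\varepsilon\Big(\ln\frac1\varepsilon\Big)^{5/6}. \tag{6}$$

*Proof.* A maximum matching partitions the nodes into $N_{\rm M}$ directed paths and some directed cycles. At most $N/g$ of these cycles have more than $g$ nodes. The shorter cycles consist of nodes that are not $g$-tree-like, so there are at most $N/g$ of them too.

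Cut each path or cycle with $p$ nodes into $\lceil p/L\rceil$ paths with at most $L$ nodes, and let $\mathcal S$ be the set of their first nodes. Then $\mu(\mathcal S)\le L$ and $|\mathcal S|\le N_{\rm M}+N/L+2N/g$.

Let $C_0$ be the constant of Theorem 1, and take

$$L=\Big\lceil\varepsilon^{-1}\Big(1+(C_0+1)(\ln\varepsilon^{-1})^{-1/6}\Big)\Big\rceil .$$

Choose $g\ge3L(\ln L)^{1/6}$ large enough for Theorem 1. The resulting set satisfies

$$|\mathcal S'|\le N_{\rm M}-\frac Ng+\frac NL\Big(1+(C_0+1)(\ln L)^{-1/6}\Big)\le N_{\rm M}-\frac Ng+\varepsilon N .$$

The energy bound of Theorem 1 gives both upper bounds.

For the lower bound, any set of at most $\varepsilon N$ inputs has index at least $1/\varepsilon$. Apply Lemma 1(b) with $k=\lceil1/\varepsilon\rceil-1$. ∎

A long directed chain satisfies the assumptions of Eq. (6), so the constant 2 cannot be lowered. A network whose in- and out-degrees all equal $\Delta$ has a perfect matching by König's theorem. Equation (6) therefore also holds with high probability for large random regular networks, simultaneously for all nondegenerate weights.

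These results quantify the accuracy of the LCC heuristic. By Lemma 1(b), an energy budget of $L^{(2+o(1))L}$ forces $l_{\rm LCC}\le\ell$ for some $\ell=(1+o(1))L$, so at least $N_{\rm i}(\ell)$ inputs are necessary. In a tree-like network, $N_{\rm M}+(1+o(1))N/L$ inputs suffice for a budget of this form. Thus $N_{\rm i}(\ell)$ underestimates the required number by at most $(1+o(1))N/L$.

The LCC itself, however, can be much shorter than the chains that set the energy. In a regular network with $\Delta\ge2$, a random set of density $\varepsilon/2$ misses the radius-$r$ in-neighborhood of an $r$-tree-like node with probability at most $\exp(-\varepsilon\Delta^r/2)$. Adding the missed nodes shows that, in a sufficiently tree-like regular network, $\varepsilon N$ inputs achieve $l_{\rm LCC}=O(\ln\varepsilon^{-1})$. The optimal energy is nevertheless that of a chain with $1/\varepsilon$ nodes.

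### 5.2 Cost of short cycles

We now allow arbitrary cycles, including self-loops. A small index can still be bought with few inputs. The argument, given in Sec. S3, uses a partition into small controllable subnetworks as in Ref. [12].

**Lemma 6.** *For every network and every integer $k\ge1$, there is a set $\mathcal S$, depending only on the wiring, with $|\mathcal S|\le N_{\rm i}(\infty)+2N/k$ and $\mu(\mathcal S)\le\Delta k$.*

The energy, in contrast, follows a different law.

**Theorem 3.** *(a) For every $\varepsilon\in(0,1]$ and every network with random weights, with probability at least $1-e^{-N}$,*

$$\ln E^*\big(N_{\rm i}(\infty)+\varepsilon N\big)\le C/\varepsilon^2 .$$

*(b) For every $\varepsilon\in(0,1/18]$ there are arbitrarily large networks with $\Delta=3$ and $N_{\rm i}(\infty)=1$ such that*

$$\ln E^*(1+\varepsilon N)\ge\frac1{50\,\varepsilon^2}-C$$

*whenever the self-loops have weights in $[9,10]$ and the other links have weights in $[1,2]$.*

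Independent uniform weights on these intervals are random in our sense, with $b=10$. The exponent 2 in part (a) is therefore optimal.

*Proof of (a).* Take $\mathcal S$ from Lemma 6 with $k=\lceil4/\varepsilon\rceil$, and put $L=\Delta k$. By Lemma 2(b), $\det W_L(\mathcal S)\ge e^{-CNL}$ with the stated probability. All eigenvalues are at most $4/3$, so for each $t>0$ at most $CNL/t$ of them lie below $e^{-t}$. For a suitable $t\le C/\varepsilon^2$, this number is at most $\varepsilon N/8$.

Lemma 3 then gives a set $\mathcal R$ of at most $\varepsilon N/2$ nodes such that

$$W_L(\mathcal S\cup\mathcal R)\succeq\tfrac12\big(W_L(\mathcal S)+P_{\mathcal R}\big)\succeq e^{-C/\varepsilon^2}I .$$

Lemma 1(a) completes the proof. ∎

*Proof of (b).* Let $n=\lfloor1/(6\varepsilon)\rfloor\ge3$. A module consists of the directed cycle

$$p_0\to p_1\to\dots\to p_n\to q_1\to\dots\to q_n\to p_0,$$

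one further link $p_n\to p_1$, and a self-loop at each $q_j$. Arrange copies of the module in a row, with a link from the node $p_n$ of each copy to the node $p_n$ of the next. Every module has a spanning cycle, and all nodes are accessible from the first $p_n$. Hence $N_{\rm i}(\infty)=1$.

There are $N/(2n+1)\ge2\varepsilon N$ modules. If $N>1/\varepsilon$, any set $\mathcal S$ of at most $1+\varepsilon N$ inputs misses one of them. On this module we construct a vector $y$, extended by zero elsewhere, and a real number $\zeta$ such that

$$\zeta y_u=\sum_{v:\,u\to v}a_{vu}y_v\qquad\text{for every node $u$ of the module.} \tag{7}$$

Let $|\zeta|\le1$ and set $y_{p_0}=1$. The equations at $p_0,\dots,p_{n-1}$ determine $y_{p_j}=\zeta y_{p_{j-1}}/a_{p_jp_{j-1}}$, so $|y_{p_j}|\le|\zeta|^j$. With the convention $q_{n+1}=p_0$, the equations at $q_n,\dots,q_1$ determine

$$y_{q_j}=\frac{a_{q_{j+1}q_j}}{\zeta-a_{q_jq_j}}\,y_{q_{j+1}},\qquad\text{so that}\qquad|y_{q_1}|\le4^{-n}.$$

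The remaining equation, at $p_n$, is

$$\frac{a_{p_1p_n}}{a_{p_1p_0}}\,\zeta+a_{q_1p_n}y_{q_1}-\zeta y_{p_n}=0 .$$

Its left side is continuous in $\zeta$. At $\zeta=\pm8\cdot4^{-n}$, the first term has the sign of $\zeta$ and absolute value at least $4\cdot4^{-n}$. The other two terms are at most $2\cdot4^{-n}$ and $4^{-n}$ in absolute value. There is thus a root with $|\zeta|\le8\cdot4^{-n}\le2^{-n}$. For this root Eq. (7) holds, and

$$|y_{p_n}|\le2^{-n^2}.$$

At most one link enters the module, and it ends at $p_n$. Hence $A^Ty=\zeta y+r$ with $\|r\|\le2\cdot2^{-n^2}$, and

$$e^{A^Tt}y=e^{\zeta t}y+\int_0^te^{A^T(t-s)}e^{\zeta s}r\,ds .$$

Since $B^Ty=0$, we get $\|B^Te^{A^Tt}y\|\le C\,2^{-n^2}$ for $0\le t\le1$. As $\|y\|\ge1$, this gives $E(\mathcal S)\ge4^{n^2}/C$. The claim follows from $n\ge1/(8\varepsilon)$. ∎

Two effects compound in this example. The damped chain $q_1,\dots,q_n$ creates a mode with an exponentially small eigenvalue, and each link of the chain $p_0,\dots,p_n$ attenuates that mode by the eigenvalue. The logarithm of the energy thus grows with the product of the two chain lengths. By Lemma 6, both the LCC and the index can be made $O(1/\varepsilon)$ within the same budget of inputs, so neither of them detects this cost.

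## 6 Conclusion

We determined the worst-case trade-off between the number of inputs and the control energy for bounded-degree networks and fixed control time. In locally tree-like networks with nondegenerate weights, it suffices to cut a maximum matching into chains of $L$ nodes and add $o(N/L)$ further inputs. The logarithm of the energy is then at most that of an isolated chain, to leading order. This is optimal when the matching is nearly perfect. With short cycles and random weights, the worst-case logarithmic energy is instead quadratic in the inverse fraction of added inputs.

The results have limitations. The chains depend only on the wiring, but the additional inputs are selected using the weights. The radius $g$ in our proof grows rapidly with $1/\varepsilon$, so Theorems 1 and 2 concern large networks at a fixed input fraction. When a positive fraction of the nodes is unmatched, a particular network may be much cheaper than Eq. (1) guarantees. Finding its exact trade-off remains open, as does the extension to the unbounded degrees of Erdős–Rényi and scale-free networks.

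# Supplementary Information

## S1 Proof of Lemma 1

(a) We use the classical construction of a control by integration by parts [19]. Put

$$Q_j=(2\alpha)^{-j}B^T(H^T)^jW_k(\mathcal S)^{-1},\qquad0\le j<k .$$

Then $\sum_jA^jBQ_j=I$. Also $\|Q_j\|\le\gamma^{-1/2}$, because $Q_j^TQ_j\preceq W_k(\mathcal S)^{-1}$.

Let $\varphi(s)=(2k+1)\binom{2k}ks^k(1-s)^k$. It has integral one on $[0,1]$ and vanishes to order $k$ at both ends. For a unit target $x$, define

$$w(s)=\sum_{j<k}(-1)^jQ_j\frac{d^j}{ds^j}\big(\varphi(s)e^{-As}x\big).$$

Integrating by parts gives

$$\int_0^1e^{As}Bw(s)\,ds=\int_0^1\varphi(s)\,e^{As}\Big(\sum_{j<k}A^jBQ_j\Big)e^{-As}x\,ds=x,$$

so the signal $u(t)=w(1-t)$ reaches $x$.

The polynomial $\varphi$ has degree $2k$, and the absolute values of its coefficients sum to at most $(2k+1)8^k$. Hence $|\varphi^{(i)}|\le(2k+1)8^k(2k)^i$ on $[0,1]$. By the Leibniz rule,

$$\|w(s)\|\le k(2k+1)8^ke^\alpha(2k+\alpha)^k\gamma^{-1/2}\le(Ck)^k\gamma^{-1/2}.$$

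Squaring and integrating proves the claim.

(b) There is a unit vector $y$ with $B^T(A^T)^jy=0$ for all $j<k$. The exponential series gives $\|B^Te^{A^Tt}y\|\le\alpha^ke^\alpha/k!$ for $0\le t\le1$. Hence $E(\mathcal S)\ge(k!)^2\alpha^{-2k}e^{-2\alpha}\ge(k/C)^{2k}$. ∎

## S2 Proof of Lemma 2

Both parts rest on the integrality of a determinant. Using integrality to limit the number of small eigenvalues is an idea from Lück's approximation theorem [20].

Regard the entries $h_e$ of $H$, $e\in\mathcal E$, as variables. Since $\mu(\mathcal S)\le L$, some $N\times N$ minor $f$ of $K=[B,HB,\dots,H^{L-1}B]$ is a nonzero polynomial with integer coefficients.

This polynomial has degree at most $L$ in each variable. To see this, let $\widehat H$ be the $L\times L$ block matrix with $H$ on its subdiagonal and zeros elsewhere. Up to the order of its columns, $K$ is a submatrix of $(I-\widehat H)^{-1}$, and $\det(I-\widehat H)=1$. By Jacobi's complementary minor identity, $f$ is, up to sign, a minor of $I-\widehat H$. Each variable occurs in only $L-1$ entries of that matrix.

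The range of $K$ lies in the range of $[H,B]$. Thus $[H,B]$ also has a nonzero $N\times N$ minor $f_1$, with integer coefficients and degree at most one in each variable. By the Cauchy–Binet formula,

$$\det W_L(\mathcal S)\ge|f|^2,\qquad\det(HH^T+P_{\mathcal S})\ge|f_1|^2 .$$

These inequalities remain valid for complex weights if transposes are replaced by adjoints.

(a) Let $X$ be either $W_L(\mathcal S)$ or $HH^T+P_{\mathcal S}$. Let $X_\theta$ be the Hermitian matrix obtained when each $h_e$ is replaced by $h_ee^{i\theta_e}$. Its spectrum lies in $[0,2]$.

We have $|h_e|\le1$, and nondegeneracy gives $\prod_e|h_e|\ge(2\alpha b)^{-\Delta N}$. By Parseval's identity, the mean of $|f|^2$ over all phases is at least $\prod_e|h_e|^{2L}$, and the mean of $|f_1|^2$ is at least $\prod_e|h_e|^2$. For suitable phases, therefore, $\ln\det(X_\theta+\eta I)$ is at least $-CNL$ in the first case and at least $-CN$ in the second.

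It remains to remove the phases. Choose a polynomial $q$ with $|q(x)-\ln(x+\eta)|\le1$ on $[0,2]$. Take $g$ at least as large as both $2L\deg q$ and $\max_{[0,2]}|q|$.

The entry $q(X_\theta)_{vv}$ is a sum over closed walks from $v$ of length at most $2L\deg q$, in which links may be crossed in either direction. Crossing a link $e$ contributes $h_ee^{i\theta_e}$ in one direction and its complex conjugate in the other. A closed walk in a tree crosses each link equally often in the two directions. The entry is thus independent of $\theta$ when $v$ is $g$-tree-like. The remaining nodes number at most $N/g$ and change the trace by at most $2N$. Consequently,

$$|\ln\det(X+\eta I)-\ln\det(X_\theta+\eta I)|\le4N,$$

which proves both bounds.

(b) Each $h_e$ has density at most $2\alpha b$. Hence $\mathbb E|h_e-z|^{-1/2}\le C_1:=1+8\alpha b$ for every complex $z$.

We claim that a nonzero integer polynomial in $m$ of these variables, of degree at most $L$ in each, satisfies

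$$\mathbb E|f|^{-1/(2L)}\le C_1^m .$$

This is clear for $m=0$. For the induction step, condition on all variables except the last one, $h$, and factor $f=f_0\prod_{i=1}^d(h-z_i)$ with $d\le L$. The leading coefficient $f_0$ is a nonzero integer polynomial in the other variables. The inequality of arithmetic and geometric means gives

$$\prod_{i=1}^d|h-z_i|^{-1/(2L)}\le\frac1L\Big(L-d+\sum_{i=1}^d|h-z_i|^{-1/2}\Big).$$

The right side has conditional expectation at most $C_1$. Applying the induction hypothesis to $f_0$ proves the claim.

Since $m\le\Delta N$, Markov's inequality gives $|f|\ge e^{-CNL}$ with probability at least $1-e^{-N}$. ∎

## S3 Proof of Lemma 6

Take a structurally controlling set $\mathcal S_0$ of size $N_{\rm i}(\infty)$. Partition the nodes into cycles and paths so that the first nodes of the paths are exactly $\mathcal S_0$.

We extend the paths to a spanning forest directed away from $\mathcal S_0$. As long as some cycle is not covered, accessibility provides a link from a covered node to a node of an uncovered cycle. We call that node the *entry* of the cycle. Add this link to the forest, together with all links of the cycle except the one pointing to the entry.

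Next, repeatedly choose a deepest node whose remaining subtree has at least $k$ nodes. Detach this subtree and make its root an input. This adds at most $N/k$ inputs, and every resulting part has at most $1+\Delta(k-1)\le\Delta k$ nodes.

Whenever a link of a cycle has been cut, also make the entry of that cycle an input, and delete the forest link pointing to it. The deleted link belongs to none of the original paths or cycles, so no further cycle is broken. This adds at most $N/k$ more inputs.

Each part is now accessible from its root. It is covered by one path starting at the root and by disjoint unbroken cycles. By Lin's theorem, the links inside the part can be weighted so that it is controllable from its root. By the Cayley–Hamilton theorem, its index is then at most its number of nodes. Giving weight zero to all links between parts shows that $\mu(\mathcal S)\le\Delta k$ for the set $\mathcal S$ of all roots. ∎
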